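# I.I.D. Rewards Are Not the Worst Case for Bandits: Minimax Constants and a Low-Complexity Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the leading constant of the minimax expected regret of $K$-armed bandits with $T$ rounds and rewards in $[0,1]$. This regret has order $\sqrt{KT}$ for both i.i.d. and oblivious adversarial rewards, and the standard adversarial lower bound uses i.i.d. rewards. Under full information, i.i.d. rewards are asymptotically the worst case, including the leading constant. We show that under bandit feedback they are not. As $K\to\infty$ and $T/K\to\infty$, the i.i.d. minimax regret lies between $0.4512\sqrt{KT}$ and $(0.49+o(1))\sqrt{KT}$, whereas the adversarial minimax regret is at least $0.5138\sqrt{KT}$. This also reduces the gap between the upper and lower bounds for stochastic bandits from a factor above 5 to under 9%. The upper bound is attained by a restarted index policy that commits to the first heavily pulled arm. The adversarial lower bound uses independent Bernoulli rewards whose gaps grow over time.

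## 1 Introduction

The multi-armed bandit problem has two classical formulations. In the stochastic model, rewards are independent and identically distributed (i.i.d.) across rounds. In the oblivious adversarial model, they form an arbitrary table fixed before play. Although the second model is much larger, both have minimax regret of order $\sqrt{KT}$ (Auer et al., 2002; Audibert and Bubeck, 2009). Moreover, the standard hard instance for the adversarial model is stochastic: one slightly biased coin hidden among fair coins.

**The Leading Constant:** Since the rates agree, any first-order difference between the models must appear in the coefficient of $\sqrt{KT}$. To our knowledge, the best published bounds place this coefficient between $1/4$ and $\sqrt2$ in both models when there are many arms (Table 1). They leave a basic question open: *are i.i.d. rewards asymptotically the worst case for bandits?*

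**Connection to Prediction with Expert Advice:** With full information the answer is yes. The minimax regret against the best of $K$ experts in hindsight is asymptotically $\sqrt{(T/2)\ln K}$, and independent fair coins already force it (Cesa-Bianchi and Lugosi, 2006, Theorems 2.2 and 3.7). A negative answer for bandits needs two ingredients: a lower bound that exploits non-stationarity, and an algorithm that beats this bound on every i.i.d. instance. No analysis that is also valid for adversarial rewards can provide the second.

| Result | Rewards | Bound | Coefficient of $\sqrt{KT}$ |
|---|---|---|---|
| Garivier et al. (2022) | i.i.d. | upper | $23$ |
| Lattimore and Szepesvári (2019); Zimmert and Lattimore (2019) | adversarial, hence i.i.d. | upper | $\sqrt2$ |
| Auer et al. (2002) | i.i.d., hence adversarial | lower | $0.25$ |
| Theorem 1 **(ours)** | i.i.d. | upper | $0.49$ |
| Theorem 2 **(ours)** | i.i.d. | lower | $0.4512$ |
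| Theorem 3 **(ours)** | adversarial | lower | $0.5138$ |

*Table 1: Bounds as $K\to\infty$ and $T/K\to\infty$. Auer et al. state the constant $1/20$ for finite $K$ and $T$. Optimizing their inequality in this limit gives $1/4$.*

**Our Contributions:** We answer the question in the negative. We first propose an algorithm called RIC, for *Restarted Index with Commitment*, and use it to bound the stochastic coefficient by $0.49$. We then prove a lower bound of $0.4512$, which locates this coefficient within 9%. Finally, we show that an oblivious adversary can force the coefficient $(14+\sqrt2)/30>0.5138$. Consequently, no lower-bound construction with i.i.d. rewards can be asymptotically tight for adversarial bandits. We do not determine the exact coefficient in either model.

## 2 Preliminaries

**Multi-armed Bandits:** A reward table $X=(X_{t,a})\in[0,1]^{T\times K}$ is chosen independently of the learner's randomization. The learner knows $K$ and $T$. In round $t$, it pulls an arm $A_t$ and observes only $X_{t,A_t}$.

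**Regret:** For a deterministic table, the regret is $\max_a\sum_tX_{t,a}-\mathbb E\sum_tX_{t,A_t}$. Its minimax value is denoted by $\mathsf V_{\rm adv}(K,T)$.

In an *i.i.d. instance* $\nu$, the rows of $X$ are i.i.d. and arm $a$ has mean $\mu_a$. The regret of an algorithm and its minimax value are
$$
\mathsf{Reg}^{\mathsf{Alg}}_\nu(T)=T\max_a\mu_a-\mathbb E\sum_{t=1}^TX_{t,A_t},
\qquad
\mathsf V_{\rm iid}(K,T)=\inf_{\mathsf{Alg}}\sup_\nu\mathsf{Reg}^{\mathsf{Alg}}_\nu(T).
$$
By Hoeffding's lemma, replacing $T\max_a\mu_a$ with $\mathbb E\max_a\sum_tX_{t,a}$ adds at most $\sqrt{(T/2)\ln K}$. This is negligible against $\sqrt{KT}$ for large $K$, so our results hold for either benchmark.

**The Many-armed Limit:** All limits and $o(\cdot)$ terms refer to $\min\{K,T/K\}\to\infty$, with no further relation between $K$ and $T$. They are uniform over instances and, in the lower bounds, over algorithms. We write $x_+=\max\{x,0\}$ and
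$$
n=\frac TK,\qquad u=\frac1{2\sqrt n},\qquad\text{so that}\qquad Tu=\frac12\sqrt{KT}.
$$
In the proofs, gaps are measured in units of $u$ and regret in units of $Tu$.

## 3 A Low-Complexity Algorithm

RIC runs one long epoch followed by $L$ short epochs. We assume that $5L$ divides $T$. Otherwise, fewer than $5L$ leftover rounds can be played arbitrarily.

> **Algorithm 1: RIC**
>
> **Input:** $K$, $T$, and an integer $L\ge1$.
>
> 1. Set $\lambda_0=2/5$, $\lambda_1=\dots=\lambda_L=3/(5L)$, and $C=\lceil T/\sqrt K\rceil$.
> 2. For each epoch $r=0,\dots,L$:
>    - Reset all pull counts $N_a$ and reward sums $S_a$ to zero.
>    - Set the credit $B_r=0.45\,\lambda_r\sqrt{T/K}$.
>    - For $\lambda_rT$ rounds, pull an arm with the largest index $(S_a+B_r)/N_a$ and update its statistics. *(Exploration)*
>    - As soon as some $N_a$ equals $C$, pull arm $a$ for the rest of the horizon. *(Commitment)*
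>
> An unpulled arm has index $+\infty$. Ties are broken in a fixed order.

The bonus $B_r/N_a$ acts as a fixed credit given to each arm. An arm is played for as long as its rewards and credit keep its average above the other indices. The threshold $C$ is large enough to estimate an arm's mean within $o(u)$, yet it is a vanishing fraction of the horizon.

The two epoch lengths serve different purposes. In the long epoch, the indices decrease gradually, so better arms tend to reach $C$ first. This protects against committing to a good arm when a much better one exists. The short epochs issue further credit in small installments, so little is wasted once a good arm appears.

## 4 Main Results

### 4.1 Regret with I.I.D. Rewards

**Theorem 1.** *For every fixed $L$,*
$$
\limsup\ \sup_\nu\frac{\mathsf{Reg}^{\mathsf{RIC}}_\nu(T)}{\sqrt{KT}}\le0.49+\frac1{2L}.
$$
*In particular, $\limsup\mathsf V_{\rm iid}(K,T)/\sqrt{KT}\le0.49$.*

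The proof is in Appendix B. It tracks the *depth* of an epoch, which measures how far the lowest pulled index falls below the best mean.

**Bounding Regret from Exploration:** The regret of an epoch is essentially at most its total credit plus its depth times its duration. With many arms, we show that all epochs that run to their end reach nearly the same deterministic depth. Jensen's inequality then bounds the time needed to reach any smaller depth, whatever the means are.

**Bounding Regret from Commitment:** The depth is at most an exponential random variable that is independent of the other arms. Conditioning on those arms gives a recursion over epochs. The recursion reduces the worst case over all instances to two functions of one variable, which we bound directly.

### 4.2 Fundamental Limits

**Theorem 2.** *For i.i.d. rewards,*
$$
\liminf\frac{\mathsf V_{\rm iid}(K,T)}{\sqrt{KT}}\ge\max_{\theta>0}\frac{1-e^{-\theta^2/2}}{\theta}>0.4512.
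$$

**Theorem 3.** *For oblivious adversarial rewards,*
$$
\liminf\frac{\mathsf V_{\rm adv}(K,T)}{\sqrt{KT}}\ge\frac{14+\sqrt2}{30}>0.5138.
$$
*The bound already holds for tables of independent Bernoulli variables in which one fixed arm has maximal mean in every round.*

**Proof Roadmap:** Both proofs are in Appendix C. Rescale time to $[0,1]$ and hide an arm with advantage $u\theta(t)$ among fair coins. We show that it remains undiscovered at time $t$ with probability at least $\exp(-\frac12\int_0^t\theta^2)-o(1)$. A constant $\theta$ gives Theorem 2, while $\theta(t)=(1-t)^{-1/2}$ gives the coefficient $1/2$. For Theorem 3, we add a second hidden arm with probability $1/5$. It matches the first arm until mid-horizon and has twice the advantage afterwards.

### 4.3 Separation of the Two Models

Since $0.5138/0.49>1.04$, Theorems 1 and 3 give the following.

**Corollary 1.** *There is a constant $K_0$ such that, whenever $K\ge K_0$ and $T\ge K_0K$,*
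$$
\mathsf V_{\rm adv}(K,T)\ge1.04\,\mathsf V_{\rm iid}(K,T).
$$

The separation needs neither dependence between rounds nor a change in the identity of the best arm. Time-varying gaps suffice.

## 5 Conclusion

With many arms, oblivious adversarial bandits have strictly larger minimax expected regret than stochastic bandits at leading order. The stochastic coefficient lies in $[0.4512,0.49]$, and the adversarial coefficient is at least $0.5138$. Our guarantees are asymptotic and assume a known horizon. The existence and exact values of the two limiting constants remain open.

## Appendix A: Related Works

### A.1 Minimax Constants

Audibert and Bubeck (2009) obtained the rate $\sqrt{KT}$ in both models. Lattimore and Szepesvári (2019) proved the adversarial bound $\sqrt{2KT}$, and Zimmert and Lattimore (2019) attained its leading term efficiently. The study of the stochastic constant for two arms goes back to Vogel (1960) and Bather (1983). Hassidim et al. (2020) studied many-armed leading constants for PAC arm selection.

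### A.2 Index Policies and Commitment

Bonuses proportional to $1/N_a$ appear in Cowan and Katehakis (2015), Simchi-Levi et al. (2022), and Lee and Oh (2025). Analyzing an index policy through its running minimum is the prevailing-charge argument of Weber (1992). Li et al. (2025) analyze greedy selection among many arms through sums of boundary-crossing times, as we do in Lemma 2. Ending optimistic exploration when one pull count becomes dominant is due to Jamieson et al. (2014). Zhang and Ying (2023) use such a rule to commit while retaining optimal instance-dependent regret.

### A.3 Lower Bounds

The hidden biased coin is the construction of Auer et al. (2002), and is related to the scanning problem of Zigangirov (1966). Gerchinovitz and Lattimore (2016) and Garivier et al. (2019) use change-of-measure inequalities sharper than Pinsker's. Lemma 4 is a pathwise argument of this kind, which lets us account for search effort that depends on the observations.

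## Appendix B: Proof of Theorem 1

Fix $L$ and label the arms so that $\mu_1\ge\dots\ge\mu_K$. Put
$$
s=0.9,\qquad \beta_r=s\lambda_r,\qquad \rho_r=\lambda_r+\dots+\lambda_L.
$$
Then $B_r=\beta_rnu$ and $KB_r=\beta_rTu$.

Only one arm is observed per round, so we may give each arm an independent i.i.d. reward sequence in each epoch. Every epoch is then defined whether or not it is reached, and different epochs are independent. We drop the subscript $r$ when discussing a single epoch.

Let $S_{a,j}$ be the sum of the first $j$ rewards of arm $a$, and define
$$
I_{a,j}=\frac{S_{a,j}+B}{j},\qquad I_{a,0}=\infty,\qquad \tau_a(m)=\inf\{j\ge1:I_{a,j}<m\}.
$$
Let $\zeta$ be the number of exploration rounds in the epoch. Its **depth** $D$ is the smallest $d\ge0$ such that every exploration pull is made at an index of at least $\mu_1-du$.

### B.1 Concentration Inequalities

The following two lemmas are proved in Appendix D.

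**Lemma 1.** *For every epoch and every arm $a$:*

*(a) For $z\ge0$, $\ \mathbb P(\tau_a(\mu_a-zu)<\infty)\le e^{-2\beta z}$.*

*(b) If $d=m-\mu_a>0$, then $B/d\le\mathbb E\tau_a(m)\le(B+m)/d$.*

*(c) For fixed $\varepsilon>0$, $\ \mathbb E(\tau_a(m)-C)_+=o(n)$ uniformly over $m\ge\mu_a+\varepsilon u/2$.*

**Lemma 2.** *Fix $\varepsilon\in(0,1)$. There is a deterministic $\gamma=\gamma(\nu,K,T,\varepsilon)\ge0$, the same for all epochs, such that with probability $1-o(1)$ every epoch satisfies:*

*(a) $D\le\gamma+3\varepsilon$.*

*(b) If $D<\gamma$, then the epoch ends in a commitment and $\dfrac\zeta T\le\dfrac{\beta}{s+\gamma-D}+\varepsilon$.*

We also need an elementary estimate, proved in Section B.3.

**Lemma 3.** *For $x\ge0$, let $J(x)=\int_0^x\frac{0.36\,ye^{-y}}{0.648+x-y}\,dy$. Both of the following functions are at most $0.98$:*
$$
\begin{aligned}
F_1(x)&=0.36+J(x)+\tfrac{25}{18}xe^{-x},\\
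F_2(x)&=0.36+J(x)+e^{-x}\Big[\tfrac59x+\tfrac59(1-e^{-1.5x})+0.36\int_0^{1.5}e^{-xv}\,dv\Big].
\end{aligned}
$$

### B.2 Proof of the Regret Bound

**Decomposing the regret.** For large $n$, each epoch begins by pulling every arm once. If arm $a$ is pulled $N_a$ times in the epoch, the index at its last pull gives
$$
S_{a,N_a}\ge S_{a,N_a-1}\ge(\mu_1-Du)(N_a-1)-B.
$$
This also holds when $N_a=1$. Summing over arms,
$$
\mu_1\zeta-\sum_aS_{a,N_a}\le K+Tu\,(\beta+D\zeta/T).\tag{1}
$$
Note that $K=o(Tu)$.

If the epoch commits to arm $a$, then $I_{a,C-1}\ge\mu_1-Du$, so
$$
\mu_1-\mu_a\le Du+(I_{a,C-1}-\mu_a)_+.\tag{2}
$$
By Hoeffding's lemma, the expected maximum of the last term over all arms and epochs is at most
$$
\frac{nu}{C-1}+\sqrt{\frac{\ln(K(L+1)+1)}{2(C-1)}}=o(u).
$$

Define a total charge $Y$ as follows. Each epoch that is reached is charged $\beta+D\zeta/T$. If it commits to an arm other than $1$, it is also charged $D$ times the fraction of the horizon that remains. Whether a round is an exploration round is determined by the past, so (1) and (2) give
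$$
\mathsf{Reg}^{\mathsf{RIC}}_\nu(T)\le Tu\,(\mathbb EY+o(1)).\tag{3}
$$

**Bounding the depth.** Every pulled index is at least $\inf_jI_{1,j}$. By Lemma 1(a), the variable $(\mu_1-\inf_jI_{1,j})_+/u$ is stochastically dominated by an exponential variable of rate $2\beta$. Using arm 1's rewards and independent auxiliary randomness, we can therefore construct such an exponential variable $Z$ with $D\le Z$.

Next, define
$$
W=\frac1u\Big(\mu_1-\max_{a\ne1}\min_{j<C}I_{a,j}\Big)_+,
$$
which is independent of $Z$. Before each exploration pull all counts are below $C$, so the maximizing arm has index at least $\mu_1-Wu$. Thus $D\le W$.

Conversely, a commitment to $a\ne1$ requires pulls at all the indices $I_{a,j}$ with $j<C$. This forces $D\ge W$. In summary,
$$
D\le\min\{Z,W\},\qquad\text{and a commitment to an arm other than 1 implies }Z\ge W.\tag{4}
$$

**Dominating the charge.** Fix $\varepsilon$ and take $\gamma$ from Lemma 2. Put $\bar Y_{L+1}=0$ and define backwards
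$$
\bar Y_r=\beta_r+\begin{cases}
\dfrac{\beta_rZ_r}{s+\gamma-Z_r}&\text{if }Z_r<\min\{W_r,\gamma\},\\[2mm]
W_r\rho_r&\text{if }W_r<\gamma\text{ and }Z_r\ge W_r,\\
\gamma\rho_r&\text{if }\min\{Z_r,W_r\}\ge\gamma\text{ and epoch }r\text{ commits},\\
\gamma\lambda_r+\bar Y_{r+1}&\text{if }\min\{Z_r,W_r\}\ge\gamma\text{ and it does not}.
\end{cases}
$$
On the event of Lemma 2, the four cases compare with the true charge as follows.

- In the first case, Lemma 2(b) and (4) show that the epoch commits to arm 1. Its charge is at most $\bar Y_r+\varepsilon Z_r$.
- In the second case, $D_r\le W_r<\gamma$, so the epoch commits. Its charge is at most $\beta_r+W_r\rho_r$.
- In the last two cases, $D_r\le\gamma+3\varepsilon$. The extra terms sum to at most $3\varepsilon$ over the horizon.

Hence $Y\le\bar Y_0+3\varepsilon+\varepsilon\max_rZ_r$ on this event. We always have $Y\le s+\max_rZ_r$, whose second moment depends only on $L$. By Cauchy–Schwarz, the complementary event contributes $o(1)$. Writing $v_r=\mathbb E\bar Y_r$, we obtain
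$$
\mathbb EY\le v_0+c_L\varepsilon+o(1),\tag{5}
$$
where $c_L$ depends only on $L$.

**A recursion over epochs.** Let
$$
J_r(w)=\int_0^w2\beta_re^{-2\beta_rz}\,\frac{\beta_rz}{s+w-z}\,dz.
$$
Condition on $W_r$. If $W_r=w<\gamma$, the conditional mean of $\bar Y_r-\beta_r$ is at most $J_r(w)+\rho_rwe^{-2\beta_rw}$. If $W_r\ge\gamma$, it is at most
$$
J_r(\gamma)+e^{-2\beta_r\gamma}\max\{\gamma\rho_r,\ \gamma\lambda_r+v_{r+1}\},
$$
because $\bar Y_{r+1}$ is independent of epoch $r$. Therefore
$$
v_r\le\beta_r+\max\Big\{\sup_{0\le w\le\gamma}\big[J_r(w)+\rho_rwe^{-2\beta_rw}\big],\ \ J_r(\gamma)+e^{-2\beta_r\gamma}(\gamma\lambda_r+v_{r+1})\Big\}.\tag{6}
$$

**Bounding the short epochs.** Let $\lambda=3/(5L)$ and $q=e^{-2s\gamma\lambda}$. For $r\ge1$ we have $J_r(w)\le\lambda w(1-e^{-2\beta_rw})$ and $\lambda\le\rho_r$. So (6) implies
$$
v_r\le\max\{s\lambda+\gamma\rho_r,\ (s+\gamma)\lambda+qv_{r+1}\}.
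$$
Unrolling this inequality and comparing the geometric sum with an integral,
$$
v_1\le\max_{0\le j\le L}\Big\{(s+\gamma)\lambda\sum_{i=0}^jq^i+q^j\gamma\big(\tfrac35-j\lambda\big)\Big\}
\le(s+\gamma)\lambda+\max_{0\le t\le3/5}\Theta(t),
$$
where
$$
\Theta(t)=(s+\gamma)\int_0^te^{-2s\gamma t'}\,dt'+\gamma\big(\tfrac35-t\big)e^{-2s\gamma t}.
$$
We have $\Theta'(t)=se^{-2s\gamma t}\,[1-2\gamma^2(\frac35-t)]$, and the bracket is nondecreasing in $t$. The maximum is thus attained at an endpoint:
$$
v_1\le(s+\gamma)\lambda+\max\{\Theta(0),\Theta(3/5)\}.\tag{7}
$$

**Bounding the long epoch.** Here $\beta_0=0.36$, $\rho_0=1$, and $J_0(w)=J(0.72w)$. The first branch of (6), including $\beta_0$, is therefore at most $\sup_xF_1(x)$.

For the second branch, put $x=0.72\gamma$. Then $\gamma\lambda_0=\frac59x$, $\ \Theta(0)=\frac56x$, and
$$
\Theta(3/5)=\tfrac59(1-e^{-1.5x})+0.36\int_0^{1.5}e^{-xv}\,dv.
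$$
By (7), this branch is at most $\max\{F_1(x),F_2(x)\}+(s+\gamma)e^{-x}\lambda$. Moreover,
$$
(s+\gamma)e^{-x}\lambda\le\tfrac{25}{18}(1+x)e^{-x}\cdot\frac3{5L}\le\frac1L.
$$
Lemma 3 now gives $v_0\le0.98+1/L$ for every $\gamma$. Substituting into (5) and (3), and then letting $\varepsilon\downarrow0$, proves the first claim. Letting $L\to\infty$ proves the second. ∎

### B.3 Proof of Lemma 3

We first show that
$$
\frac{0.36}{0.648+v}\le0.176+0.38e^{-2v}\qquad(v\ge0).\tag{8}
$$
Let $G_0(v)=(0.648+v)(0.176+0.38e^{-2v})$. Then $G_0''(v)=1.52(v-0.352)e^{-2v}$.

On $[0.352,\infty)$, $G_0$ is convex, with $G_0(0.6)>0.3624$ and $0<G_0'(0.6)<0.005$. Its tangent at $0.6$ shows that $G_0>0.361$ on this interval. On $[0,0.352]$, $G_0$ is concave and exceeds $0.36$ at both endpoints, since $G_0(0)=0.360288$. This proves (8).

Integrating (8) with $v=x-y$ against $ye^{-y}$ gives
$$
J(x)\le0.176+(0.204x-0.556)e^{-x}+0.38e^{-2x}.
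$$
Since $\frac{25}{18}\le1.389$ and $\frac59\le0.556$, it follows that $e^x(0.98-F_i(x))\ge G_i(x)$, where
$$
\begin{aligned}
G_1(x)&=0.444e^x-1.593x+0.556-0.38e^{-x},\\
G_2(x)&=0.444e^x-0.76x-0.38e^{-x}+0.556e^{-1.5x}-0.36\int_0^{1.5}e^{-xv}\,dv.
\end{aligned}
$$
Both functions have second derivative at least $0.06$ on $[0,\infty)$. This is immediate for $G_1$. For $G_2$,
$$
G_2''(x)\ge0.444e^x-0.405+e^{-x}(1.251e^{-x/2}-0.38).
$$
For $x\le1$, the right side is at least $0.039+e^{-1}(1.251e^{-1/2}-0.38)>0.17$. For $x\ge1$, it is at least $0.444e-0.785>0.4$.

Consequently, $G_i(x)\ge G_i(x_i)-G_i'(x_i)^2/0.12$ for any $x_i\ge0$. Direct evaluation gives:

| $i$ | $x_i$ | $G_i(x_i)$ | $\lvert G_i'(x_i)\rvert$ |
|---|---|---|---|
| 1 | $1.2$ | $>0.0040$ | $<0.0045$ |
| 2 | $0.44$ | $>0.0023$ | $<0.0073$ |

In both rows $G_i'(x_i)^2/0.12<0.0005$, so $G_1$ and $G_2$ are positive. ∎

## Appendix C: Proofs of the Fundamental Limits

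All tables in this appendix have independent Bernoulli entries. Let $\mathcal F_t$ be generated by the learner's internal randomness and its first $t$ observations.

### C.1 The Probability of Missing a Hidden Arm

**Lemma 4.** *Fix $M<\infty$. Suppose that under $\mathbb P$, a set $\mathcal H$ of at least $K-1$ arms has mean $1/2$ in every round. For $j\in\mathcal H$, obtain $\mathbb P_j$ by raising arm $j$'s mean in each round $r$ to $1/2+u\vartheta_r$, where $\vartheta_r\in[0,M]$ is deterministic. Put*
$$
H_t=\frac1{2T}\sum_{r\le t}\vartheta_r^2\,\mathbf 1\{A_r\in\mathcal H\}.
$$
*Then, uniformly over $t$, over $\mathcal F_t$-measurable $U\in[0,M]$, and over $\mathcal F_t$-measurable sets $\mathcal S$ of at most $\sqrt K$ arms,*
$$
\frac1{|\mathcal H|}\sum_{j\in\mathcal H}\mathbb E_j\big[U\,\mathbf 1\{j\notin\mathcal S\}\big]\ge\mathbb E\big[Ue^{-H_t}\big]-o(1).
$$

**Proof.** Let $\xi_r=2X_{r,A_r}-1$. The likelihood ratio of $\mathbb P_j$ to $\mathbb P$ on $\mathcal F_t$ is
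$$
\Lambda_j=\prod_{r\le t:\,A_r=j}(1+2u\vartheta_r\xi_r).
$$
For $\xi=\pm1$, we have $\ln(1+a\xi)=\frac12\ln(1-a^2)+\xi\operatorname{artanh}a$. Also, $4u^2=K/T$. Hence under $\mathbb P$, the sum $\sum_{j\in\mathcal H}\ln\Lambda_j$ equals $-(1+o(1))KH_t$ plus a martingale of variance $O(K)$. Since $H_t\le M^2/2$, this sum is $-KH_t+o(K)$ with probability $1-o(1)$.

By Markov's inequality, $\max_j\Lambda_j\le K^2$ with probability at least $1-1/K$. On this event, removing the arms of $\mathcal S$ lowers the sum of logarithms by at most $2\sqrt K\ln K=o(K)$.

Let $K'=|\mathcal H\setminus\mathcal S|=(1-o(1))K$. By the arithmetic–geometric mean inequality, with probability $1-o(1)$,
$$
\frac1{|\mathcal H|}\sum_{j\in\mathcal H\setminus\mathcal S}\Lambda_j
\ge\frac{K'}{|\mathcal H|}\exp\Big(\frac1{K'}\sum_{j\in\mathcal H\setminus\mathcal S}\ln\Lambda_j\Big)
\ge e^{-H_t}-o(1).
$$
The left side is always nonnegative. Multiplying by $U$ and taking expectations proves the lemma. ∎

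### C.2 Proof of Theorem 2

Let all arms be fair under $\mathbb P$, and take $\vartheta_r\equiv\theta$. Apply Lemma 4 with $U=1$ and $\mathcal S=\{A_t\}$:
$$
\frac1K\sum_j\mathbb P_j(A_t\ne j)\ge e^{-\theta^2t/(2T)}-o(1).
$$
The regret, averaged over $j$, is therefore at least
$$
Tu\Big(\theta\int_0^1e^{-\theta^2t/2}\,dt-o(1)\Big)=\Big(\frac{1-e^{-\theta^2/2}}\theta-o(1)\Big)\sqrt{KT}.
$$
The choice $\theta=1.6$ gives a coefficient above $0.4512$. ∎

### C.3 Proof of Theorem 3

**The prior.** From now on, $t\in[0,1]$ denotes rescaled time. Fix $\eta\in(0,1/2)$ and set
$$
\theta_1(t)=\frac{\mathbf 1\{t\le1-\eta\}}{\sqrt{1-t}},\qquad
\theta_2(t)=\big(1+\mathbf 1\{t>1/2\}\big)\theta_1(t),
$$
with $\theta_1(1)=0$. Under $\mathbb P_i$, arm $i$ has mean $1/2+u\theta_1(r/T)$ in round $r$, and all other arms are fair. Under $\mathbb P_{ij}$, a second arm $j\ne i$ additionally has mean $1/2+u\theta_2(r/T)$.

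Choose $(i,j)$ uniformly. Use $\mathbb P_i$ with probability $4/5$ and $\mathbb P_{ij}$ with probability $1/5$. Let $\mathcal R$ be the expected regret against arm $i$ in the first case and arm $j$ in the second, divided by $Tu$. The table is independent of the learner's randomization, so some deterministic table has regret at least $Tu\,\mathcal R$.

**Reduction to a search schedule.** Let $f_i:[0,1]\to\{0,1\}$ equal $\mathbf 1\{A_r\ne i\}$ on $((r-1)/T,r/T]$. In units of $u$, the regret of round $r$ is $\theta_1f_i$ under $\mathbb P_i$. Under $\mathbb P_{ij}$ it is
$$
(\theta_2-\theta_1+\theta_1f_i)\,\mathbf 1\{A_r\ne j\}.
$$
Apply Lemma 4 in each round, with base law $\mathbb P_i$, with $\mathcal H$ the set of arms other than $i$, and with $\mathcal S=\{A_r\}$. Since $\theta_1$ and $\theta_2$ are bounded and piecewise monotone, replacing sums by integrals costs $o(1)$. We obtain
$$
\mathcal R\ge\frac1K\sum_i\mathbb E_i\Psi(f_i)-o(1),\tag{9}
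$$
where
$$
\Psi(f)=\int_0^1\Big[\tfrac45\theta_1f+\tfrac15e^{-H^f}(\theta_2-\theta_1+\theta_1f)\Big]dt,
\qquad H^f(t)=\frac12\int_0^t\theta_2^2f.
$$

**Further search does not help.** Let $\psi(\sigma)=\Psi(\mathbf 1_{[0,\sigma]})$. Suppose $f:[0,1]\to[0,1]$ equals $1$ on $[0,\sigma]$. For $t\ge\sigma$,
$$
e^{-H^f(\sigma)}-e^{-H^f(t)}\le\frac12\int_\sigma^t\theta_2^2f.
$$
Dropping a nonnegative term and exchanging the order of integration,
$$
\Psi(f)-\psi(\sigma)\ge\int_\sigma^1f(t)\Big[\tfrac45\theta_1(t)-\tfrac1{10}\theta_2(t)^2\int_t^1(\theta_2-\theta_1)\Big]dt.
$$
The bracket is nonnegative, because $\theta_2\le2\theta_1$ and $\int_t^1(\theta_2-\theta_1)\le2\sqrt{1-t}$. Thus $\Psi(f)\ge\psi(\sigma)$. In particular, $\psi$ is nondecreasing.

**Bounding the discovery time.** Let $\sigma_iT$ be the round of the $\lceil T/\sqrt K\rceil$-th pull of arm $i$, with $\sigma_i=1$ if there is no such pull. On $[0,\sigma_i]$, the function $f_i$ equals $1$ outside a set of measure $o(1)$. For fixed $\eta$, $\Psi$ is Lipschitz in $L^1$, so
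$$
\Psi(f_i)\ge\psi(\sigma_i)-o(1).\tag{10}
$$
Now apply Lemma 4 to the all-fair law, with $U=1$ and $\vartheta_r=\theta_1(r/T)$. Take $\mathcal S$ to be the set of arms with at least $T/\sqrt K$ pulls by round $\lfloor tT\rfloor$, so that $|\mathcal S|\le\sqrt K$. For $t<1$, this gives
$$
\frac1K\sum_i\mathbb P_i(\sigma_i>t)\ge e^{-\frac12\int_0^t\theta_1^2}-o(1)\ge\sqrt{1-t}-o(1).\tag{11}
$$
If $y$ is uniform on $[0,1]$, then $1-y^2$ has survival function $\sqrt{1-t}$. Since $\psi$ is nondecreasing and Lipschitz, (9)–(11) imply
$$
\mathcal R\ge\int_0^1\psi(1-y^2)\,dy-o(1).
$$

**Evaluating the bound.** As $\eta\downarrow0$, the last integral converges monotonically to its value for the untruncated profiles. We compute that value.

Put $y=\sqrt{1-t}$ and $y_0=1/\sqrt2$, so that $\theta_1\,dt=-2\,dy$. While $f=1$, the factor $e^{-H^f}$ equals $y$ for $y\ge y_0$ and $y^4/y_0^3$ for $y<y_0$. Also, $\int_t^1(\theta_2-\theta_1)=2\min\{y,y_0\}$. Hence
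$$
\psi(1-y^2)=\tfrac45\cdot2(1-y)+\tfrac15\phi(y),\qquad
\phi(y)=\begin{cases}1-y^2+2y_0y,&y\ge y_0,\\[1mm]1-\dfrac{y_0^2}5+\dfrac{6y^5}{5y_0^3},&y<y_0.\end{cases}
$$
Since $\int_0^1\phi=\frac23+y_0-\frac23y_0^3=\frac{2+\sqrt2}3$, the integral equals
$$
\frac45+\frac{2+\sqrt2}{15}=\frac{14+\sqrt2}{15}.
$$
Multiplying by $Tu=\frac12\sqrt{KT}$ completes the proof. ∎

## Appendix D: Proofs of the Concentration Inequalities

### D.1 Proof of Lemma 1

The time $\tau_a(m)$ is the first $j$ at which the random walk $mj-S_{a,j}$ exceeds $B$.

(a) Let $m=\mu_a-zu$. By Hoeffding's lemma, $\exp(8zu(mj-S_{a,j}))$ is a nonnegative supermartingale. Ville's inequality bounds the crossing probability by $e^{-8zuB}=e^{-2\beta z}$.

(b) The increments are bounded, have mean $d>0$, and are at most $m$. The crossing time therefore has finite mean, and the walk stops in $(B,B+m]$. Wald's identity gives both inequalities.

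(c) Let $d=m-\mu_a\ge\varepsilon u/2$. Since $C\ge n\sqrt K$, we have $dC\ge2B$ for large $K$. For $j\ge C$, the event $\tau_a(m)>j$ then implies $S_{a,j}-j\mu_a\ge jd/2$. By Hoeffding's inequality, its probability is at most $e^{-jd^2/2}\le e^{-j\varepsilon^2/(32n)}$. Summing over $j\ge C$,
$$
\mathbb E(\tau_a(m)-C)_+\le(1+32n/\varepsilon^2)\,e^{-\varepsilon^2\sqrt K/32}=o(n).\qquad∎
$$

### D.2 Proof of Lemma 2

**Choosing the common depth.** Let $k=\lceil K^{1/4}\rceil$, so that $k\to\infty$ and $kC=o(T)$. Define
$$
m^*=\min\Big\{m\ge\mu_k+\varepsilon u:\ \frac1K\sum_{a>k}\frac u{m-\mu_a}\le\frac1s\Big\},\qquad
g=\frac{\mu_1-m^*}u,\qquad \gamma=(g-\varepsilon)_+.
$$
These quantities do not depend on the epoch, and $m^*\le\mu_k+u$.

Put $p_a=u/(m^*-\mu_a)$ for $a>k$ and $p_a=0$ for $a\le k$. Then $0\le p_a\le1/\varepsilon$. The average $\bar p$ of the $p_a$ is at most $1/s$, with equality unless $m^*=\mu_k+\varepsilon u$.

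Since $L$ is fixed, it suffices to treat one epoch, of length $\lambda T$. Let
$$
\Sigma(m)=\sum_a\min\{\tau_a(m),C\}.
$$
This sum is nonincreasing in $m$. Its terms are independent and lie in $[0,C]$, so
$$
\operatorname{Var}\Sigma(m)\le C\,\mathbb E\Sigma(m),\qquad\text{with }C=o(T).\tag{12}
$$

**Proof of (a).** Let $m=m^*-2\varepsilon u$. It suffices to show that, with probability $1-o(1)$, no pull is made at an index below $m$. On that event, $D\le(g+2\varepsilon)_+\le\gamma+3\varepsilon$.

Suppose first that $m^*=\mu_k+\varepsilon u$, so $m=\mu_k-\varepsilon u$. By Lemma 1(a) and independence, with probability at least $1-e^{-2\beta\varepsilon k}$ one of the top $k$ arms never has an index below $m$. The claim follows.

Otherwise, $\bar p=1/s$. A pull at an index below $m$ requires every arm $a$ to have received at least $\tau_a(m)$ pulls. It therefore implies $\Sigma(m)\le\lambda T$.

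For $a>k$, put $d_a=\max\{m-\mu_a,\varepsilon u/2\}$. Then $\tau_a(m)\ge\tau_a(\mu_a+d_a)$ and $d_a\le m^*-\mu_a-\varepsilon u/2$, so
$$
\frac u{d_a}\ge\frac{p_a}{1-\varepsilon p_a/2}\ge p_a+\frac\varepsilon2p_a^2.
$$
Lemma 1(b), Lemma 1(c), and Jensen's inequality give
$$
\mathbb E\Sigma(m)\ge\sum_{a>k}\frac B{d_a}-o(T)\ge\beta T\Big(\bar p+\frac\varepsilon2\bar p^2\Big)-o(T)=\lambda T\Big(1+\frac\varepsilon{2s}\Big)-o(T).
$$
By (12) and Chebyshev's inequality, $\mathbb P(\Sigma(m)\le\lambda T)=o(1)$.

**Proof of (b).** Fix $y\ge0$. Eventually $m^*+yu\le2$. Lemma 1(b) and the concavity of the increasing function $p\mapsto p/(1+yp)$ give
$$
\mathbb E\Sigma(m^*+yu)\le kC+\frac{B+2}u\sum_a\frac{p_a}{1+yp_a}\le T\Big(\frac\beta{s+y}+o(1)\Big).
$$
Let $\delta=\frac12\min\{\varepsilon,\ \lambda-\beta/(s+\varepsilon)\}>0$. Choose a finite grid of values of $y$, starting at $0$, on which consecutive values of $\beta/(s+y)$ differ by at most $\delta/2$ and the last value is at most $\delta/2$. Apply Chebyshev's inequality with deviation $\delta T/2$ at each grid point, and use the monotonicity of $\Sigma$ elsewhere. With probability $1-o(1)$,
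$$
\Sigma(m^*+yu)\le T\Big(\frac\beta{s+y}+\delta\Big)\qquad\text{for all }y\ge0.\tag{13}
$$

Now suppose that (13) holds and $D<\gamma$. Then $g=\gamma+\varepsilon$, and every pulled index is at least
$$
\mu_1-Du=m^*+(\gamma+\varepsilon-D)u.
$$
Each arm $a$ is therefore pulled at most $\min\{\tau_a(\mu_1-Du),C\}$ times. By (13),
$$
\frac\zeta T\le\frac\beta{s+\gamma+\varepsilon-D}+\delta.
$$
The right side is less than $\lambda$, so the epoch ended early, which happens only through a commitment. It is also at most $\beta/(s+\gamma-D)+\varepsilon$. This proves (b). ∎
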